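# Tractability of Piecewise Linear Homogeneous Valued Constraint Satisfaction Problems Is Undecidable Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite domain, every valued constraint satisfaction problem (VCSP) is polynomial-time solvable or NP-hard, and a decidable criterion separates the two cases. Bodirsky, Mamino, and Viola proposed to extend this classification to piecewise linear homogeneous (PLH) cost functions over the rationals, by identifying all maximally tractable classes. We show that, unless P = NP, no algorithm decides whether a finite PLH language has a polynomial-time solvable VCSP. This holds for crisp languages and for finite-valued languages. Under the same assumption, some finite tractable PLH language lies in no decidable maximally tractable class. Moreover, if some total NP search problem with unary input has no polynomial-time algorithm, then there is a PLH language for which finding an optimal assignment is neither polynomial-time solvable nor NP-hard. Whether the decision version has a dichotomy remains open.

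## 1 Introduction

A *valued constraint satisfaction problem (VCSP)* concerns the minimisation of a sum of cost functions. Each of them is applied to a few variables and is taken from a fixed set, the *language*. Languages whose functions take only the values $0$ and $+\infty$ are called *crisp*, and give the classical constraint satisfaction problems (CSPs). Languages that avoid $+\infty$ are called *finite-valued*.

For a finite language over a finite domain, finding an optimal assignment is either possible in polynomial time or NP-hard [10, 14, 15, 23, 24]. The criterion that separates the two cases is decidable (see [13]).

Bodirsky, Mamino, and Viola [8] looked for a class of infinite-domain languages with a comparable theory. They introduced the *piecewise linear homogeneous (PLH)* cost functions, those first-order definable in
$$\mathfrak L=(\mathbb Q;<,1,(c\cdot)_{c\in\mathbb Q}).$$
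They proved that the submodular ones form a maximally tractable class. As a further goal they named the classification of all PLH languages, to be reached by finding all such classes.

Several facts make this goal plausible. The structure $\mathfrak L$ has no addition, and its atomic formulas have at most two variables. Every instance can be solved over a finite *sample* of polynomial size [8, 9]. Dichotomies are also known for the languages definable from the order alone [2, 6]. Nevertheless, two multiplicatively independent coefficients are enough to count.

**Example 1.1.** Consider the PLH relation
$$\{(z,x,y)\mid z\le x<2z,\ \ z\le y<2z,\ \ y\in\{\tfrac98x,\tfrac9{16}x\}\}.$$
For fixed $z>0$ it is the graph of a permutation of the interval $[z,2z)$. This permutation has no finite orbit, since no positive power of $9$ is a power of $2$. Thus the bounded ratio $x/z$ can store an unbounded counter, while the scale $z$ remains free to record the time.

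Simulating a machine does not by itself control the complexity of a VCSP. An instance may combine coordinates from different configurations, and for tractability *every* instance has to be easy. We give two ways to overcome this, one for crisp and one for finite-valued languages, and obtain the following results.

* Unless P = NP, it is undecidable whether a finite PLH language has a polynomial-time solvable VCSP. This holds for the expansions of one fixed crisp language by a single constant (Theorem 4.1). It also holds for languages of two finite-valued cost functions, which are unbounded below (Theorem 5.1).
* Every total NP search problem with unary input is polynomial-time equivalent to finding solutions for some PLH CSP whose decision version is in P (Theorem 6.1). If one of these search problems has no polynomial-time algorithm, then the dichotomy for finding optimal assignments fails for PLH languages (Theorem 6.2).
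* Unless P = NP, some finite tractable PLH language is contained in no decidable maximally tractable class (Theorem 7.2).

Non-dichotomy results are known for unrestricted infinite domains [5] and for stable $\omega$-categorical structures [3]. The closest earlier work is that of Larrauri [17] on finite promise CSPs. He shows that it is undecidable whether certain relaxations solve a given template, and that rounding their output can be as hard as any total NP search problem. We take from him the use of total search problems with unary input. His theorems concern particular algorithms and polymorphisms, whereas ours concern the complexity of the problems themselves.

Hiding a hard problem in the endomorphisms of a structure is an idea used by Chen and Larose [11]; see also the lower bound for uniform search in [25, Proposition 1.2]. Our encoding of machines adapts two devices from timed automata: storing each configuration in its own time window [1], and counting with incommensurable constants [18].

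Sections 2 and 3 contain the definitions and the encoding. Sections 4 to 7 prove the results, and Section 8 lists open problems.

## 2 Valued Constraint Satisfaction Problems

A *cost function* is a map $f\colon\mathbb Q^k\to\mathbb Q\cup\{+\infty\}$, and a *language* is a set of cost functions. A relation is *PLH* if it is first-order definable in $\mathfrak L$. A cost function $f$ is *PLH* if the relation $\{(a,f(a))\mid f(a)<+\infty\}$ is. When PLH functions are given to an algorithm, they are represented by defining formulas.

**Definition 2.1.** Let $\Gamma$ be a finite language. An instance of $\operatorname{VCSP}(\Gamma)$ has a finite set $V$ of variables, a threshold $u\in\mathbb Q\cup\{+\infty\}$, and an objective function $\sum_i f_i(x^i)$, where $f_i\in\Gamma$ and each $x^i$ is a tuple of variables. The question is whether some assignment $V\to\mathbb Q$ has finite cost at most $u$. We call $\Gamma$ *tractable* if $\operatorname{VCSP}(\Gamma)$ is in P.

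For PLH languages this problem is in NP. Indeed, $\mathfrak L$ has quantifier elimination [8], so one can guess a linear piece of each summand and test the resulting system of strict and weak linear inequalities.

We identify a relation with the cost function that is $0$ on it and $+\infty$ elsewhere. A structure $\mathfrak A$ on $\mathbb Q$ with finitely many relations is then a crisp language. Its VCSP is equivalent to $\operatorname{CSP}(\mathfrak A)$, the satisfiability problem for conjunctions of atomic formulas.

The *search problem* $\operatorname{sCSP}(\mathfrak A)$ asks for a solution, written in binary, or for the answer that there is none. It is equivalent to finding an optimal assignment. A Turing reduction to a search problem must succeed whichever valid answers the oracle returns. A search problem is *NP-hard* if SAT has a polynomial-time Turing reduction to it.

A relation is *pp-definable* in $\mathfrak A$ if it is defined by an existentially quantified conjunction of atomic formulas. By substituting the definition, one can eliminate such a relation from an instance in polynomial time.

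A *polymorphism* of $\mathfrak A$ is an operation that, applied componentwise, preserves all relations of $\mathfrak A$. It then also preserves the pp-definable relations. An operation is *symmetric* if its value does not depend on the order of its arguments, and *totally symmetric* if its value depends only on the set of its arguments. Totally symmetric polymorphisms of all arities are the tractability condition of [7] that is used for the feasibility problem in [8].

## 3 Counter Machines over the Rationals

### 3.1 Machine Preliminaries

Fix propositional variables $p_0,p_1,\dots$ A *clause* is an expression
$$(p_{n_1}=\sigma_1)\vee\dots\vee(p_{n_4}=\sigma_4)\tag{1}$$
with *indices* $n_i\in\mathbb N$, not necessarily distinct, and *signs* $\sigma\in\{0,1\}^4$. Truth assignments are maps $\beta\colon\mathbb N\to\{0,1\}$.

**Definition 3.1.** A *machine* $M$ has finitely many states, which are natural numbers, and counters numbered $2,\dots,m$, where $m\ge5$. Each state carries one instruction, of one of two forms:

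* increment counter $j$ and go to state $q'$;
* if counter $j$ is zero, go to $q'$, and otherwise decrement it and go to $q''$.

The machine starts in state $0$ with all counters zero and runs forever. We write $a_1(t)$ for its state and $a_2(t),\dots,a_m(t)$ for its counters at time $t\in\mathbb N$.

Some states are *printing states*, and carry a sign vector $\sigma$. If $M$ is in such a state at time $t$, it *prints* the clause (1) with $n_i=a_{i+1}(t)$.

**Lemma 3.2.**

1. Every recursively enumerable set of clauses is the set of clauses printed by some machine.
2. Let $\psi_0,\psi_1,\dots$ be lists of clauses such that $\psi_k$ is computable from $1^k$ in logarithmic space and has indices bounded by a polynomial in $k$. Then there are a polynomial $\tau$ and a machine that prints exactly these lists, one after another, and prints $\psi_k$ between times $k$ and $\tau(k)$.

*Proof.* We use the standard simulation of Turing machines [19]. A tape with $s$ used cells is stored as two numbers of value $2^{O(s)}$. A step amounts to a few multiplications and divisions by constants, and takes $2^{O(s)}$ counter operations. To print a clause, the machine loads its indices into counters $2,\dots,5$, passes through the printing state with the required signs, and clears these counters. This proves (1).

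For (2), keep $k$ in a further counter and simulate the computation of $\psi_k$ for $k=0,1,\dots$ in turn. The work tape, the position of the input head, and the current clause occupy $O(\log(k+2))$ cells. Hence round $k$ takes polynomially many steps in $k$. It cannot begin before time $k$, since a counter has to reach $k$. ∎

### 3.2 A Piecewise Linear Homogeneous Encoding

For $a\in\mathbb N$, let $r(a)$ be the unique number in $[1,2)$ of the form $9^a/2^k$ with $k\in\mathbb N$. The map $r$ is injective and $r(0)=1$. Moreover, $r(a+1)$ is whichever of $\frac98r(a)$ and $\frac9{16}r(a)$ lies in $[1,2)$.

Fix a machine $M$ and put $K=2^{m+3}$. We encode the configuration at time $t$ by the tuple $c(t)=(c_0(t),\dots,c_m(t))$, where
$$c_0(t)=K^t,\qquad c_j(t)=2^jK^t\,r(a_j(t))\quad(1\le j\le m).$$
Let $C$ be the set of all entries of all the tuples $c(t)$. Define the PLH relation
$$G=\{x\in\mathbb Q^{m+1}\mid x_j<x_{j+1}<4x_j\text{ for }0\le j<m\}.$$
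The entries of a tuple in $G$ are positive and distinct. The next lemma shows that $G$ detects any mixing of coordinates from different configurations.

**Lemma 3.3.** $G\cap C^{m+1}=\{c(t)\mid t\in\mathbb N\}$.

*Proof.* We have $2^jK^t\le c_j(t)<2^{j+1}K^t$ for $0\le j\le m$, so $c(t)\in G$. Also $c_0(t+1)=2^{m+3}K^t>4c_m(t)$. Thus entries from different times differ by a factor greater than $4$.

If $x\in G\cap C^{m+1}$, then consecutive entries of $x$ differ by a factor less than $4$. Hence all of them come from the same tuple $c(t)$. Both $x$ and $c(t)$ are strictly increasing and have length $m+1$, so they are equal. ∎

We say that $x\in G$ *is in state $q$* if $x_1=2r(q)x_0$. Since $r$ is injective, a tuple is in at most one state, and $c(t)$ is in state $a_1(t)$.

**Lemma 3.4.** There is a map $F\colon G\to\mathbb Q^{m+1}$ with a PLH graph such that $F(c(t))=c(t+1)$ for all $t$.

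*Proof.* If $x$ is in no state of $M$, put $F(x)=Kx$. Otherwise, let the instruction of its state refer to counter $j$. Put $F(x)=Kx'$, where $x'$ is obtained from $x$ as follows.

* An increment replaces $x_j$ by $\frac98x_j$ if $\frac98x_j<2^{j+1}x_0$, and by $\frac9{16}x_j$ otherwise.
* The zero test succeeds if $x_j=2^jx_0$, and then $x_j$ is unchanged.
* A decrement replaces $x_j$ by $\frac89x_j$ if $\frac89x_j\ge2^jx_0$, and by $\frac{16}9x_j$ otherwise.
* In each case $x_1$ is replaced by $2r(q)x_0$, where $q$ is the next state.

There are finitely many cases, each described by atomic formulas of $\mathfrak L$ and their negations. In each case every coordinate of $F(x)$ is a fixed multiple of a coordinate of $x$. So the graph is PLH. The identity $F(c(t))=c(t+1)$ follows from the properties of $r$ noted above. ∎

## 4 Undecidability for Crisp PLH Constraints

In this section we prove the following result.

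**Theorem 4.1.** There are a PLH structure $\mathfrak A$ with four relations, for which $\operatorname{CSP}(\mathfrak A)$ is in P, and an undecidable recursively enumerable set $Y$ of positive integers, with the following property. For $n\ge1$ let $\mathfrak A_n$ be the expansion of $\mathfrak A$ by the unary relation $T_n=\{-3\cdot9^n\}$.

1. If $n\notin Y$, then $\operatorname{CSP}(\mathfrak A_n)$ is in P, and $\mathfrak A_n$ has totally symmetric polymorphisms of all arities.
2. If $n\in Y$, then $\operatorname{CSP}(\mathfrak A_n)$ is NP-complete, and $\mathfrak A_n$ has no ternary symmetric polymorphism.

In particular, tractability of finite crisp PLH languages is undecidable unless P = NP.

It also follows, with no complexity assumption, that it is undecidable whether a PLH structure has totally symmetric polymorphisms of all arities. The same holds for symmetric polymorphisms of all arities, the crisp case of the tractability condition in [9].

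Positive numbers will hold the run of a machine, negative numbers will hold truth values, and $0$ will serve as a default value. Call the elements of
$$\Lambda=\{-2^k9^n\mid k\in\mathbb Z,\ n\in\mathbb N\}$$
*labels*, and put $\nu(-2^k9^n)=n$. For a label $\ell$, we read the number $\ell$ as "$p_{\nu(\ell)}$ is false" and $3\ell$ as "$p_{\nu(\ell)}$ is true". The pairs $\{\ell,3\ell\}$ are pairwise disjoint by unique factorisation. For $j\ge1$, the number $-c_j(t)$ is a label, and $\nu(-c_j(t))=a_j(t)$.

**Definition 4.2.** For a machine $M$, the PLH structure $\mathfrak A_M$ has the following relations, where $x,y$ range over $\mathbb Q^{m+1}$.

* $\mathrm{Start}(x)$ holds if $x=c(0)$.
* $\mathrm{Step}(x,y)$ holds if $x\notin G$ or $y=F(x)$.
* $\mathrm{Shift}(z,z')$ holds if $z\le0$ and $z'=2z$.
* $\mathrm{Clause}(x,z_1,\dots,z_4)$ imposes no condition unless $x\in G$ and $x$ is in a printing state. If that state has signs $\sigma$, it requires that $z_i\in\{-x_{i+1},-3x_{i+1}\}$ for all $i$, and that $z_i=-3^{\sigma_i}x_{i+1}$ for some $i$.

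For a finite set $U\subseteq\mathbb N$, let $\mathfrak A_{M,U}$ be the expansion of $\mathfrak A_M$ by the relations $T_n$ with $n\in U$.

The first lemma separates what an instance forces from the choice of truth values.

**Lemma 4.3.** Fix $M$ and $U$. There is a polynomial-time algorithm that, given an instance of $\operatorname{CSP}(\mathfrak A_{M,U})$ with $N$ variables, either correctly rejects it or marks some of its variables with elements of $C\cup\Lambda$, so that the following holds.

Let $\beta$ be any truth assignment that equals $1$ on $U$ and satisfies all clauses printed before time $N$. Then a solution of the instance is given by
$$\alpha_\beta(v)=\begin{cases}\mu&\text{if }v\text{ has the mark }\mu\in C,\\ 3^{\beta(\nu(\ell))}\ell&\text{if }v\text{ has the mark }\ell\in\Lambda,\\ 0&\text{if }v\text{ is unmarked.}\end{cases}$$

*Proof.* Apply the following rules until nothing changes. Tuples are marked componentwise.

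1. For a constraint $\mathrm{Start}(x)$, mark $x$ with $c(0)$.
2. For $\mathrm{Step}(x,y)$ with $x$ marked $c(t)$, mark $y$ with $c(t+1)$.
3. For $\mathrm{Clause}(x,z_1,\dots,z_4)$ with $x$ marked $c(t)$, where $M$ prints at time $t$, mark each $z_i$ with $-c_{i+1}(t)$.
4. For $T_n(z)$, mark $z$ with $-9^n$.
5. For $\mathrm{Shift}(z,z')$, if $z$ has a label $\ell$ then mark $z'$ with $2\ell$, and if $z'$ has a label $\ell$ then mark $z$ with $\ell/2$.

Reject as soon as a variable receives two different marks, or a variable of a Shift constraint receives a positive mark.

*Rejection is correct.* By induction on the rule applications, every solution gives the value $\mu$ to a variable marked $\mu\in C$, and a value in $\{\ell,3\ell\}$ to a variable marked $\ell\in\Lambda$. Different marks allow disjoint sets of values, and Shift allows no positive value.

*The running time is polynomial.* Before rejection each variable is marked at most once. Marks from $c(t+1)$ are created only from a tuple marked $c(t)$. So if a tuple is marked $c(t)$, then $1,K,\dots,K^t$ are marks of distinct variables, and $t<N$. It therefore suffices to precompute $c(0),\dots,c(N)$. Counters at time $t$ are at most $t$, and a label is doubled or halved at most $N$ times. Hence all marks have $O(N)$ bits.

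*The map $\alpha_\beta$ is a solution.* The Start and $T_n$ constraints hold by rules 1 and 4. The variables of a Shift constraint are either both unmarked or have labels $\ell$ and $2\ell$. Since $\nu(\ell)=\nu(2\ell)$, the constraint holds in both cases.

Consider a Step or Clause constraint with first tuple $x$. It holds trivially if $\alpha_\beta(x)\notin G$. Otherwise all entries of $\alpha_\beta(x)$ are positive, so they are marks from $C$. By Lemma 3.3, $x$ is marked $c(t)$ for some $t$, and $t<N$. A Step constraint then holds by rule 2. A Clause constraint is trivial unless $M$ prints at time $t$. In that case it holds by rule 3, because $\beta$ satisfies the printed clause. ∎

**Lemma 4.4.** Suppose that some $\beta$ equals $1$ on $U$ and satisfies all clauses that $M$ ever prints. Then $\operatorname{CSP}(\mathfrak A_{M,U})$ is in P, and $\mathfrak A_{M,U}$ has totally symmetric polymorphisms of all arities.

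*Proof.* An instance is satisfiable exactly when the algorithm of Lemma 4.3 does not reject it. The algorithm does not need to know $\beta$, so the problem is in P even if $\beta$ is not computable.

Define $h\colon\mathbb Q\to\mathbb Q$ by $h(a)=a$ for $a\in C$, by $h(\ell)=h(3\ell)=3^{\beta(\nu(\ell))}\ell$ for $\ell\in\Lambda$, and by $h(a)=0$ for all other $a$. The operation
$$h_k(a_1,\dots,a_k)=\begin{cases}h(a_1)&\text{if }h(a_1)=\dots=h(a_k),\\0&\text{otherwise}\end{cases}$$
is totally symmetric. It preserves Start and the relations $T_n$ with $n\in U$, because $h$ fixes their entries. It preserves Shift, because $h(2z)=2h(z)\le0$ for $z\le0$.

Take $k$ tuples of Step, or $k$ tuples of Clause, with first parts $x^1,\dots,x^k$. There is nothing to check unless $x=h_k(x^1,\dots,x^k)$ lies in $G$. A value of $h_k$ is positive only if all arguments equal the same element of $C$. So Lemma 3.3 gives $x=x^1=\dots=x^k=c(t)$ for some $t$.

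For Step, all second parts then equal $c(t+1)$, and so does their image. For Clause, we may assume that $M$ prints at time $t$. All $k$ values of $z_i$ lie in $\{\ell_i,3\ell_i\}$, where $\ell_i=-c_{i+1}(t)$. Their image is $3^{\beta(\nu(\ell_i))}\ell_i$. The resulting tuple is in Clause, since $\beta$ satisfies the printed clause. ∎

In the other direction, every printed clause is available as a constraint.

**Lemma 4.5.** If $M$ prints the clause (1) at time $t$, then the relation
$$R_t=\{(-3^{b_1}9^{n_1},\dots,-3^{b_4}9^{n_4})\mid b\in\{0,1\}^4,\ b_i=\sigma_i\text{ for some }i\}$$
has a pp-definition in $\mathfrak A_M$, which can be computed in time polynomial in $t$.

*Proof.* The constraints $\mathrm{Start}(x^0),\mathrm{Step}(x^0,x^1),\dots,\mathrm{Step}(x^{t-1},x^t)$ on fresh variables have the unique solution $x^s=c(s)$ for $0\le s\le t$. Add the constraint $\mathrm{Clause}(x^t,z_1,\dots,z_4)$. We have $c_{i+1}(t)=2^{k_i}9^{n_i}$, where
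$$k_i=(m+3)t+i+1-\lfloor n_i\log_29\rfloor.$$
Since $n_i\le t$, the integer $k_i$ is positive and of size $O(t+1)$. Join a variable $w_i$ to $z_i$ by a chain of $k_i$ Shift constraints, which expresses $z_i=2^{k_i}w_i\le0$. Quantifying all variables except $w_1,\dots,w_4$ defines $R_t$. ∎

*Proof of Theorem 4.1.* Fix disjoint recursively enumerable sets $X,Y$ of positive integers that are *recursively inseparable*: no decidable set contains $X$ and is disjoint from $Y$. Such sets exist by a classical theorem (see [21]). In particular $Y$ is undecidable. By Lemma 3.2, some machine $M$ prints exactly the clauses
$$\begin{aligned}&p_n\vee p_n\vee p_n\vee p_n&&(n\in X),\\ &\neg p_n\vee p_0\vee p_0\vee p_0\quad\text{and}\quad\neg p_n\vee\neg p_0\vee\neg p_0\vee\neg p_0&&(n\in Y).\end{aligned}\tag{2}$$
Put $\mathfrak A=\mathfrak A_M$. The truth assignment that is $0$ exactly on $Y$ satisfies all these clauses. Lemma 4.4 with $U=\emptyset$ shows that $\operatorname{CSP}(\mathfrak A)$ is in P, and with $U=\{n\}$ it gives statement 1.

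Now let $n\in Y$. Take the two relations that Lemma 4.5 provides for the clauses beginning with $\neg p_n$, and restrict their first argument by $T_n$. On the other three arguments, which range over $\{-1,-3\}$, one relation says that some entry is $-3$, and the other that some entry is $-1$. Their intersection is the not-all-equal relation on $\{-1,-3\}$. This relation is therefore pp-definable in $\mathfrak A_n$, and its CSP is NP-complete [22].

Finally, a symmetric ternary operation maps the three cyclic shifts of $(-1,-1,-3)$ to a constant tuple. So it cannot be a polymorphism of $\mathfrak A_n$. ∎

## 5 Undecidability for Finite-Valued PLH Constraints

Over finite domains the finite-valued case is particularly simple: a language is either solved by the basic linear programming relaxation or is NP-hard [23]. For PLH languages, the absence of crisp constraints does not restore decidability.

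**Theorem 5.1.** Let $Y$ be as in Theorem 4.1. There are a finite-valued PLH cost function $f$ and a computable sequence $(g_n)_{n\ge1}$ of finite-valued PLH cost functions such that $\operatorname{VCSP}(\{f,g_n\})$ is in P for $n\notin Y$ and NP-complete for $n\in Y$.

The propagation of Section 4 is no longer available, since any constraint may be violated at a finite price. Instead we view the summands of an instance as arcs between tuples of variables. We arrange that the instance is unbounded below unless these arcs satisfy flow conservation. For the remaining instances the usual telescoping argument with potentials applies.

Let $M$ be the machine printing (2), with its relation $G$ and map $F$. Put
$$H_n=\{x\in G\mid x\text{ is in a printing state with }\sigma_1=0,\text{ and }x_2=4r(n)x_0\}.$$
This relation is PLH, and a definition of it can be computed from $n$. Some $c(t)$ lies in $H_n$ if and only if $n\in Y$.

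Let $d=(1,4,\dots,4^m)$. For $a\in\mathbb Q^{m+1}$, put $\pi(a)=a_0$ if $a=a_0d$, and $\pi(a)=0$ otherwise. Note that $\pi$ vanishes on $G$ and on all tuples with a repeated entry.

**Definition 5.2.** For $a,b\in\mathbb Q^{m+1}$ and $v,w\in\mathbb Q$, let
$$f(a,b)=\begin{cases}\pi(b)-\pi(a)&\text{if }b\notin G\text{ and }(\pi(a)=0\text{ or }\pi(b)=0\text{ or }a=b),\\ 0&\text{if }a,b\in G\text{ and }b=F(a),\\ 2\max(1,|a_0|,|b_0|)&\text{otherwise,}\end{cases}$$
$$g_n(a,b,v,w)=\begin{cases}-1&\text{if }a\in H_n,\ b=c(0),\ v,w\in\{1,2,3\},\ v\ne w,\\ f(a,b)&\text{otherwise.}\end{cases}$$

In the first case of $f$ the value is $b_0$, $-a_0$, or $0$. Hence both functions are PLH.

Put $\rho(a)=1$ if there is a sequence $a=a^0,\dots,a^k$ in $G$, with $k\ge0$, such that $a^{i+1}=F(a^i)$ for $i<k$ and $a^k\in H_n$. Put $\rho(a)=0$ otherwise, and let $\Pi=\pi+\rho$. These two functions are used only in the analysis.

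**Lemma 5.3.** For all arguments,
$$f(a,b)\ge\pi(b)-\pi(a)\qquad\text{and}\qquad f(a,b)\ge\Pi(b)-\Pi(a).$$
If $n\notin Y$, then also $g_n(a,b,v,w)\ge\Pi(b)-\Pi(a)$.

*Proof.* In the first case of $f$ we have $\rho(b)=0\le\rho(a)$. In the second case $\pi(a)=\pi(b)=0$ and $\rho(b)\le\rho(a)$. For the third case, note that $\pi$ and $\rho$ have disjoint supports, so $|\pi(x)|$ and $|\Pi(x)|$ are at most $\max(1,|x_0|)$. This proves both bounds on $f$.

It remains to treat the first case of $g_n$. There $\Pi(a)=1$, and $n\notin Y$ gives $\Pi(b)=\rho(c(0))=0$. ∎

To an instance we associate a directed multigraph. Each summand $f(x,y)$ or $g_n(x,y,v,w)$ contributes an arc from the tuple of variables $x$ to the tuple $y$. Let $\delta(x)$ be the in-degree of $x$ minus its out-degree. Call the instance *balanced* if $\delta(x)=0$ for every tuple $x$ of pairwise distinct variables. This can be tested in polynomial time.

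**Lemma 5.4.** An instance that is not balanced is unbounded below. If $n\notin Y$, then every balanced instance has minimum $0$.

*Proof.* Let $x$ consist of distinct variables and satisfy $\delta(x)\ne0$. For $\lambda\ne0$, let $\alpha$ map $x$ to $\lambda d$ and all other variables to $0$.

All ratios of non-zero values of $\alpha$ are powers of $4$, so no tuple is mapped into $G$. If $\pi(\alpha(y))\neq0$, then $\alpha(y)$ has $m+1$ non-zero entries of increasing absolute value, which forces $y=x$. Hence every summand is evaluated by the first case of $f$, and the cost is $\lambda\delta(x)$. This can be made arbitrarily negative.

Now let $n\notin Y$, let the instance be balanced, and let $\alpha$ be any assignment. By Lemma 5.3 its cost is at least $\sum_x\delta(x)\Pi(\alpha(x))$. If $x$ has distinct variables, then $\delta(x)=0$. Otherwise $\alpha(x)$ has a repeated entry, so $\Pi(\alpha(x))=0$. Thus the cost is non-negative. The constant assignment $0$ has cost $0$. ∎

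*Proof of Theorem 5.1.* Let $n\notin Y$. By Lemma 5.4, the answer to an instance is yes exactly when it is not balanced or its threshold is non-negative. So the problem is in P.

Let $n\in Y$, and fix $t$ with $c(t)\in H_n$. We reduce from graph 3-colouring. Given a graph $(W,E)$, take as variables the vertices in $W$ and the entries of disjoint fresh tuples $x^0,\dots,x^t$. The threshold is $-|E|$, and the objective function is
$$\sum_{vw\in E}\Big(\sum_{s<t}f(x^s,x^{s+1})+g_n(x^t,x^0,v,w)\Big).$$
A proper colouring $W\to\{1,2,3\}$, together with $x^s=c(s)$, has cost $-|E|$.

Conversely, consider any assignment. If $g_n$ is evaluated by its second case, the bracket is non-negative, by telescoping the first bound of Lemma 5.3 around the cycle. If $g_n$ is evaluated by its first case, then $\pi$ vanishes at the values of $x^0$ and $x^t$, so the bracket is at least $-1$. Cost at most $-|E|$ therefore requires the first case for every edge, and the graph is 3-colourable. ∎

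## 6 The Complexity of Finding Solutions

A *tally search problem* is given by a polynomial $p$ and a relation $R$ between natural numbers $k$ and bit strings $w$ of length at most $p(k)$. The relation must be decidable in time polynomial in $k$, and every $k$ must have a *witness* $w$ with $R(k,w)$. The task is to find a witness, given $1^k$. These problems form the class $\mathrm{TFNP}_1$ of [17]. We write FP for the class of search problems solvable in polynomial time.

One example is to factorise $2^{k}-1$. The assumption $\mathrm{TFNP}_1\not\subseteq\mathrm{FP}$ holds if this example is hard. It also holds if $\mathrm E\ne\mathrm{NE}\cap\mathrm{coNE}$. In that case padding gives a unary language in $(\mathrm{NP}\cap\mathrm{coNP})\setminus\mathrm P$, and one asks for a certificate of membership or of non-membership.

**Theorem 6.1.** For every tally search problem $R$ there is a PLH structure $\mathfrak B$ with four relations such that $\operatorname{sCSP}(\mathfrak B)$ and $R$ are polynomial-time Turing equivalent. Moreover, $\operatorname{CSP}(\mathfrak B)$ is in P, and $\mathfrak B$ has totally symmetric polymorphisms of all arities.

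**Theorem 6.2.** If $\mathrm{TFNP}_1\not\subseteq\mathrm{FP}$, then there is a finite crisp PLH language for which finding an optimal assignment is neither in FP nor NP-hard.

*Proof of Theorem 6.1.* The Cook–Levin construction (see [20]) computes from $1^k$, in logarithmic space, a 3-CNF formula $\psi_k$ whose satisfying assignments can be converted to and from witnesses for $k$ in polynomial time. Repeat literals so that each clause has four of them. Rename the $i$-th variable of $\psi_k$ to $p_{\langle k,i\rangle}$, using Cantor's pairing function, so that different formulas share no variables.

Let $M$ and $\tau$ be given by Lemma 3.2(2), and put $\mathfrak B=\mathfrak A_M$. Each $\psi_k$ is satisfiable, so all printed clauses are satisfiable together. Lemma 4.4 gives the last sentence of the theorem.

To solve an instance of $\operatorname{sCSP}(\mathfrak B)$ with $N$ variables, run the algorithm of Lemma 4.3. If it does not reject, ask for witnesses for $0,\dots,N-1$. They yield a truth assignment $\beta$ satisfying $\psi_0,\dots,\psi_{N-1}$, which we set to $0$ on all other variables. These formulas contain every clause printed before time $N$. So $\alpha_\beta$ is a solution.

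To find a witness for $k$, run $M$ up to time $\tau(k)$. For each time $t$ at which it prints a clause, with indices $n_1,\dots,n_4$, form the constraint $R_t(w_{n_1},\dots,w_{n_4})$. Replace these constraints by their definitions from Lemma 4.5. This takes polynomial time and gives a satisfiable instance. Every solution has $w_n=-3^{b_n}9^n$, where the bits $b_n$ satisfy all these clauses. In particular they satisfy $\psi_k$, and we obtain a witness. ∎

For Theorem 6.2 we need a hard tally search problem that is not NP-hard. We obtain it by Ladner's delayed diagonalisation [16].

**Lemma 6.3.** If some tally search problem $R$ is not in FP, then some tally search problem is neither in FP nor NP-hard.

*Proof.* The hypothesis implies P ≠ NP. For $S\subseteq\mathbb N$, let $R_S$ agree with $R$ for $k\in S$, and have the empty string as its only witness for $k\notin S$. Let $\omega_S(k)$ be the lexicographically first witness for $k$ in $R_S$. Fix effective enumerations $(A_i)$ of the clocked polynomial-time algorithms and $(B_i)$ of the clocked polynomial-time oracle algorithms.

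We define $e\colon\mathbb N\to\mathbb N$ with $e(0)=0$, and let $S=\{k\mid e(k)\text{ is even}\}$. To compute $e(k+1)$, perform $k$ steps of the following exhaustive search, trying the candidates in a fixed order.

* If $e(k)=2i$, look for $j\in S$ such that $A_i(1^j)$ is not a witness for $j$.
* If $e(k)=2i+1$, look for a formula whose satisfiability $B_i$ decides wrongly with oracle $\omega_S$.

Membership in $S$ is looked up in the table $e(0),\dots,e(k)$. A lookup counts as one step, and the search is abandoned if it needs a later entry. Put $e(k+1)=e(k)+1$ if the search succeeds, and $e(k+1)=e(k)$ otherwise. Then $e(k)$ is computable in time polynomial in $k$, so $R_S$ is a tally search problem.

Suppose that $e$ is eventually constant. If the object of its final search existed, it would be found for large $k$. So there is no such object. If the final value is $2i$, then $S$ is cofinite and $A_i$ solves $R$ on $S$, so $R\in\mathrm{FP}$. If it is $2i+1$, then $S$ is finite and $B_i$ decides SAT with a polynomial-time computable oracle, so P = NP. Both are impossible.

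Hence $e$ takes every value. So no $A_i$ solves $R_S$, and no $B_i$ reduces SAT to $R_S$. ∎

*Proof of Theorem 6.2.* Apply Theorem 6.1 to the problem given by Lemma 6.3. Membership in FP and NP-hardness are both invariant under polynomial-time Turing equivalence. ∎

## 7 Maximal Tractability

We return to the route to a classification proposed in [8].

**Definition 7.1** ([8]). A PLH language $\Delta$ is *maximally tractable* if all its finite subsets are tractable, and every PLH language properly containing $\Delta$ has a finite subset with an NP-hard VCSP.

Call $\Delta$ *decidable* if an algorithm can tell from a defining formula whether a PLH cost function belongs to $\Delta$. The maximally tractable language found in [8] is decidable. Indeed, submodularity of a PLH function is expressed by a first-order sentence over $(\mathbb Q;+,<,1)$, whose theory is decidable [12]. For the same reason one can decide whether two formulas define the same cost function.

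**Theorem 7.2.** Assume P ≠ NP.

1. The finite tractable language $\mathfrak A$ of Theorem 4.1 is contained in no decidable maximally tractable PLH language.
2. There is no uniformly recursively enumerable sequence of PLH languages $\Delta_0,\Delta_1,\dots$ such that a finite PLH language is tractable exactly when it is contained in some $\Delta_i$.

*Proof.* (1) Let $\Delta$ be maximally tractable and contain the relations of $\mathfrak A$. If $n\in Y$, then $T_n\notin\Delta$, because $\operatorname{CSP}(\mathfrak A_n)$ is NP-hard.

If $n\in X$, then $p_n\vee p_n\vee p_n\vee p_n$ is printed at some time $t$, and $R_t(z,z,z,z)$ defines $T_n$. By Lemma 4.5, $T_n$ is pp-definable in $\mathfrak A$. So the VCSP of any finite subset of $\Delta\cup\{T_n\}$ reduces to that of a finite subset of $\Delta$, and is in P. Since P ≠ NP, maximality gives $T_n\in\Delta$.

Thus $\{n\mid T_n\in\Delta\}$ contains $X$ and is disjoint from $Y$. This set is undecidable, and hence so is $\Delta$.

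(2) Given such a sequence, we could enumerate all $n$ for which the five relations of $\mathfrak A_n$ lie in a common $\Delta_i$. By Theorem 4.1 these are the $n\notin Y$. Since $Y$ is recursively enumerable, it would be decidable. ∎

## 8 Conclusion and Outlook

Unless P = NP, the tractable PLH languages cannot be described by a decidable criterion, or by an effective list of maximally tractable classes. If $\mathrm{TFNP}_1\not\subseteq\mathrm{FP}$, the dichotomy for finding optimal assignments fails as well. These phenomena occur although every instance has a sample of polynomial size.

We have not settled whether every PLH VCSP, as a *decision* problem, is in P or NP-complete. All decision problems constructed here are of one of these two kinds. Unless P = NP, any such dichotomy has an undecidable boundary.

It is natural to ask for subclasses that do have an effective classification. Our encoding uses two multiplicatively independent coefficients. Is tractability decidable for crisp languages in which all coefficients are powers of one number? The classification of the reducts of $(\mathbb Z;<)$ in [4] may be a starting point. The same question can be asked for binary relations and for continuous finite-valued cost functions, which our constructions do not cover.
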